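# Causally Abstracted Bandits with an Unknown Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Causally abstracted multi-armed bandits (CAMABs) transfer information between two models of one system through a known abstraction. We study the case where the abstraction must be learned together with the policy. Suppose that all we know about its reward map is that it preserves order. Such a map can make any of the $K$ actions optimal, and reasoning about expected rewards alone cannot beat the classical regret $\sqrt{KT}$. We prove that the minimax regret is nevertheless
$$\Theta\Big(\min\big\{T,\ \sqrt{KT},\ \sqrt{T\log\min\{K,r\}}+eT\big\}\Big),$$
where $r$ is the number of base outcomes and $e$ is the interventional consistency error in Kolmogorov distance. Under an exact abstraction, bandit feedback thus yields the full-information rate, however much the rewards of the two models differ. Our algorithm runs in polynomial time. We then classify all prior knowledge given as a family of allowed level sets with a known best and worst outcome. Only three rates occur: $\sqrt T$, $\sqrt{T\log K}$ and $\sqrt{KT}$. Transfer improves on the classical rate exactly when the family has finite width.

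## 1 Introduction

In a *causal multi-armed bandit* (CMAB), an agent repeatedly intervenes on a structural causal model and collects the value of a reward variable (Lattimore et al., 2016). One system is often described by several models at different resolutions. Zennaro et al. (2024) introduced *causally abstracted MABs* (CAMABs) in order to carry information from a detailed base model to an abstracted one.

Existing CAMAB methods take the abstraction as given. In practice, its reward map may be the part we know least about. For instance, a simulator may predict the distribution of delivery times under thousands of logistics plans, while the operator is paid according to a banded service score with undisclosed cut-offs and values. A faster delivery never lowers the score. Still, whether a steady plan beats a risky one depends on where the bands lie. Zennaro et al. (2024) showed that even an exact, order-preserving abstraction can change the optimal action. In their discussion of assumptions, they also raised the problem of learning an abstraction and a policy together.

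We address this problem by transferring *level sets* of the reward. For a fixed threshold, the event that the abstract reward exceeds it corresponds to an unknown set of base outcomes. When order is preserved, the possible sets are nested, so finding the right one is a noisy binary search. There is one search for every threshold, and all of them must share the same interventions. We show that they can be completed together at the cost of a single search.

**Contributions.** We define CAMABs with an unknown abstraction (Sec. 3) and measure their difficulty by an error and a width (Sec. 4). We first derive a negative result for the transfer of expected values (Sec. 5.1). We then give an algorithm that, for order-preserving maps, learns all $K$ abstract reward distributions to accuracy $\tau$ from $O(\tau^{-2}\log K)$ interventions in total, and we turn it into a regret guarantee (Sec. 5.2). The guarantee extends to finite base data and to transfer from the abstracted to the base model (Sec. 5.3). Finally, we determine the minimax regret up to universal constants (Thm. 6.1) and prove the trichotomy (Thm. 6.2).

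## 2 Background

We follow the setting of Zennaro et al. (2024). App. A lists the standard results we use. Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

**Causal Models.** A structural causal model (SCM) determines each endogenous variable from its parents and exogenous noise (Pearl, 2009). An intervention $\mathrm{do}(\mathbf x)$ fixes some variables and thereby induces a new distribution. Our SCMs are acyclic, with finitely many endogenous variables on finite domains.

**Causal MABs.** A CMAB consists of an SCM, a finite set of interventions called actions, and a reward variable with values in $[0,1]$. We consider a base CMAB $\mathcal B$ with reward $Y$ and an abstracted CMAB $\mathcal B'$ with reward $Y'$. Unless stated otherwise, the agent plays $\mathcal B'$, whose action set $\mathcal A$ has size $K$. Action $a$ returns an independent draw from $Q_a=\mathbb P(Y'\mid a)$, and nothing else is observed. We write $\mu_a$ for the mean of $Q_a$ and $\Delta_a=\max_b\mu_b-\mu_a$ for its gap. The *cumulative regret* is
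$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$

**Causal Abstraction.** An abstraction maps base variables onto abstract variables, and their outcomes onto abstract outcomes (Rischel, 2020). Three of its parts concern us.

- The *variable map* selects the base variables that correspond to $Y'$. We write $\mathcal Y$ for their joint domain and $r=|\mathcal Y|$.
- The *action map* sends base actions onto abstract actions. For each $a\in\mathcal A$ we fix one base action sent to $a$, and write $P_a$ for the distribution it induces on $\mathcal Y$.
- The *reward map* is a function $\alpha:\mathcal Y\to[0,1]$.

The abstraction predicts that $Q_a$ equals the pushforward $\alpha(P_a)$. It is *exact* if this holds for all $a$.

## 3 CAMABs with an Unknown Abstraction

**Definition 3.1 (CAMAB with an unknown abstraction).** A CAMAB with an unknown abstraction is a tuple $\langle\mathcal B,\mathcal B',\mathcal H\rangle$, where $\mathcal H$ is a nonempty set of candidate abstractions. The agent knows $\mathcal H$ and the base model, but not the distributions $Q_a$. We write $Q_a^h$ for the prediction of candidate $h$.

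Candidates may differ in all three maps. Our main case is the *order-preserving class*. Here the variable and action maps are known, $\mathcal Y$ is totally ordered, and $\alpha$ is any nondecreasing function. Neither the cut-offs nor the values of $\alpha$ are known.

**Example 3.2.** Label the base outcomes $-K-1,\dots,K+1$ and fix $\lambda\in(0,1/2]$. For $a,x\in[K]=\{1,\dots,K\}$, let
$$P_a=\lambda(\delta_{-a}+\delta_a)+\tfrac{1-2\lambda}{3}(\delta_{-K-1}+\delta_0+\delta_{K+1}),\qquad \alpha_x(y)=\tfrac12\mathbf 1\{y\ge -x\}+\tfrac12\mathbf 1\{y\ge x\}.$$
All the $P_a$ have the same mean, and each $\alpha_x$ preserves order. The pair $(\alpha_x(-a),\alpha_x(a))$ equals $(\frac12,\frac12)$, $(\frac12,1)$ or $(0,1)$ according as $a<x$, $a=x$ or $a>x$. Hence, if $\alpha_x$ is exact,
$$\mu_a=\tfrac12+\tfrac\lambda2\mathbf 1\{a=x\}.$$
Any action can be the unique optimum, so none can be discarded from the base model alone.

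## 4 Measuring Error and Ambiguity

We describe a candidate through the tail probabilities it predicts.

**Definition 4.1 (Profile).** The profile of $h\in\mathcal H$ at level $z\in[0,1)$ is the function $f_{h,z}(a)=Q^h_a((z,1])$ on $\mathcal A$. The true profile is $g_z(a)=Q_a((z,1])$. We write $\mathcal F$ for the set of all $f_{h,z}$.

The set $\mathcal F$ is finite because the base model is finite. Also, $\mu_a=\int_0^1g_z(a)\,dz$.

We measure the *interventional consistency (IC) error* of the best candidate in Kolmogorov distance:
$$e=\inf_{h\in\mathcal H}\ \sup_z\|f_{h,z}-g_z\|_\infty .$$
By Pinsker's inequality, $e$ is at most $\sqrt2$ times the Jensen–Shannon IC error of any candidate. Our upper bounds use only the following consequence of the definition:
$$\text{for every } z \text{ there is } f\in\mathcal F \text{ with } \|f-g_z\|_\infty\le e. \tag{1}$$
We assume nothing about the *reward discrepancy*, the distance between $P_a$ and $\alpha(P_a)$.

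**Definition 4.2 (Width and dimension).** Order profiles pointwise. The width $W$ is the largest number of pairwise incomparable profiles in $\mathcal F$. The dimension is $d=\max\{1,\dim\operatorname{span}\mathcal F\}\le K$.

When the variable and action maps are known, each profile has the form $a\mapsto P_a(S)$ with $S=\{\alpha>z\}$. Nested sets give comparable profiles, and each profile is a sum of functions $a\mapsto P_a(\{y\})$. The order-preserving class therefore has
$$W=1,\qquad d\le\min\{K,r\},\qquad|\mathcal F|\le r+1.$$
If the variable and action maps are also unknown, with $N$ joint possibilities and a totally ordered domain for each, then $W\le N$.

## 5 Transferring Information under an Unknown Abstraction

We consider two quantities to transfer, expected values and level sets. All proofs are in App. B.

### 5.1 Transfer of expected values

A natural approach is to use the relation $\mu_a=\sum_yP_a(\{y\})\,\alpha(y)$ and learn $\alpha$ by monotone regression. No guarantee resting on this relation alone can improve on the classical rate.

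**Proposition 5.1 (Insufficiency of expected values).** *Let $T\ge K\ge2$. There is a base model on which every algorithm has $R(T)\ge\sqrt{KT}/20$ for some abstracted CMAB whose expected rewards are exactly those predicted by an order-preserving map.*

Example 3.2 shows what the expected values miss. All suboptimal actions have the same mean, but the distribution of the reward reveals whether $a<x$ or $a>x$.

### 5.2 Transfer of level sets

A reward $y_t$ supplies, for every level $z$, a bit $\mathbf 1\{y_t>z\}$ with mean $g_z(a_t)$. We keep separate exponential weights over profiles at each level, and take the action on which they disagree most, averaged over levels.

Exponential weights predict well on the actions taken, but we also need accuracy on actions that are never taken. The following notion connects the two.

**Definition 5.2 (Exposed profile).** Let $w$ be a distribution on a subset of $\mathcal F$. A profile $f$ in this subset is *exposed* under $w$ if
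$$w\{f':f'\ge f\}<\frac1{32W}\quad\text{or}\quad w\{f':f'\le f\}<\frac1{32W}.$$

**Lemma 5.3 (Exposure).** *The exposed profiles have total weight at most $1/16$. If $f$ is not exposed, then for every action $a$,*
$$\big(f(a)-\mathbb E_{f'\sim w}f'(a)\big)^2\le32W\operatorname{Var}_{f'\sim w}f'(a).$$

Exposed profiles have little weight, so we can afford to give them a bonus in every round. The correct profile cannot collect this bonus very often, or its weight would exceed one. It is therefore unexposed in most rounds. We do not know which rounds these are, and they vary with the level, but a median over time does not need to know. This gives the *level estimation* algorithm.

> **Algorithm 1: `LEst`**
>
> **Input:** actions $\mathcal A$, profiles $\mathcal F$, integer upper bounds $W,d$, accuracy $\varepsilon\in(0,1/16]$, confidence $\delta\in(0,1)$.
>
> 1. *(Spanner)* Choose $B\subseteq\mathcal A$ with $|B|\le d$ such that $\|f-f'\|_\infty\le2d\max_{b\in B}|f(b)-f'(b)|$ for all $f,f'\in\mathcal F$. See (S3) in App. A.
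> 2. *(Localization)* If $d\varepsilon\ge1$, set $\mathcal F_z=\mathcal F$. Otherwise take each $b\in B$ exactly $\lceil\log(4d/\delta)/(2d^2\varepsilon^2)\rceil$ times, and let $\tilde g_z(b)$ be the fraction of its rewards above $z$. Set $\mathcal F_z=\{f\in\mathcal F:\max_{b\in B}|f(b)-\tilde g_z(b)|\le2d\varepsilon\}$. If this set is empty, replace it by one arbitrary profile.
> 3. *(Rounding)* Form $\mathcal C_z$ by keeping one member of $\mathcal F_z$ for each value of the label $(\lfloor2df(b)/\varepsilon\rfloor)_{b\in B}$. Let $w_{1,z}$ be uniform on $\mathcal C_z$.
> 4. Set $\gamma=256\varepsilon^2$ and $n=\lceil\log(162Wd^5/\delta)/(16\varepsilon^2)\rceil$. For $t=1,\dots,n$:
>    - Let $\bar f_{t,z}(a)$ and $v_{t,z}(a)$ be the mean and variance of $f(a)$ under $f\sim w_{t,z}$.
>    - *(Decision-making)* Take $a_t\in\arg\max_a\int_0^1v_{t,z}(a)\,dz$ and observe $y_t$.
>    - *(Update)* With $I_{t,z}(f)$ indicating that $f$ is exposed under $w_{t,z}$, set
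>    $$w_{t+1,z}(f)\propto w_{t,z}(f)\exp\Big(-\big(f(a_t)-\mathbf 1\{y_t>z\}\big)^2+\gamma I_{t,z}(f)\Big).$$
>
> **Return:** a median $\hat g_z(a)$ of $\bar f_{1,z}(a),\dots,\bar f_{n,z}(a)$, and $\hat\mu_a=\int_0^1\hat g_z(a)\,dz$.

We resolve all choices by a fixed rule. Levels that no observed reward separates are then treated identically, so every integral is a finite sum. The number of arithmetic operations is polynomial in $K$, $|\mathcal F|$ and the number of rounds.

**Theorem 5.4 (Learning the abstraction).** *Suppose $e\le\varepsilon$. Then `LEst` takes at most $C\varepsilon^{-2}\log(2Wd/\delta)$ actions and, with probability at least $1-\delta$,*
$$\max_{a\in\mathcal A}\int_0^1|\hat g_z(a)-g_z(a)|\,dz\le206\sqrt W\varepsilon.$$
*In particular, $|\hat\mu_a-\mu_a|\le206\sqrt W\varepsilon$ for every $a$.*

Between two tail functions, this integral is the Wasserstein 1-distance. On the event of the theorem, some candidate is within $208\sqrt W\varepsilon$ of $\hat g$ on all actions. Any such candidate predicts every $Q_a$ to within $414\sqrt W\varepsilon$.

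An exact order-preserving abstraction can thus be learned to accuracy $\tau$ from $O(\tau^{-2}\log K)$ interventions, whatever the resolution of either model. This order is optimal (App. B.6).

To control regret, we run `LEst` inside an elimination scheme. We call the result the *transfer-levels* algorithm.

> **Algorithm 2: `TLev`**
>
> **Input:** $\mathcal A$, $\mathcal F$, horizon $T$. Set $\mathcal A_1=\mathcal A$ and $\tau_*=\sqrt{W\log(2Wd)/T}$.
>
> For $j=1,2,\dots$, until $T$ actions have been taken:
> 1. Set $\tau_j=2^{-j}$, $\varepsilon_j=\tau_j/(206\sqrt W)$ and $\delta_j=\min\{1/2,(\tau_*/\tau_j)^2\}$.
> 2. Run `LEst` on $\mathcal A_j$, with the profiles restricted to $\mathcal A_j$ and parameters $W,d,\varepsilon_j,\delta_j$.
> 3. Set $\mathcal A_{j+1}=\{a\in\mathcal A_j:\hat\mu_a\ge\max_{b\in\mathcal A_j}\hat\mu_b-2\tau_j\}$.

**Theorem 5.5 (Regret of `TLev`).** *Without knowledge of $e$, `TLev` satisfies*
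$$R(T)\le C\sqrt W\Big(\sqrt{T\log(2Wd)}+eT\Big).$$
*If the smallest positive gap $\Delta$ satisfies $\Delta\ge1648\sqrt W e$, then also*
$$R(T)\le\frac{CW\log(2WdT)}{\Delta}.$$

In Example 3.2, the second bound is $O(\log(KT)/\Delta)$, whereas the usual bound for `UCB` is $O(K\log T/\Delta)$.

### 5.3 Transfer from samples and to the base model

The base model need not be known exactly, and its data may come from an adaptive policy.

**Corollary 5.6 (Finite base data).** *Consider the order-preserving class. Suppose an arbitrary base policy takes each of the $K$ chosen base actions at least $n_0$ times. Run `TLev` with each $P_a$ replaced by the empirical distribution of its first $n_0$ outcomes. Then*
$$R(T)\le C\Big(\sqrt{T\log(2K)}+eT+T\sqrt{\log(2K)/n_0}\Big).$$

We can also play the base CMAB with the help of a known abstracted model, the direction studied by Dyer et al. (2025).

**Corollary 5.7 (Transfer to the base model).** *Suppose the distributions $Q_a$ and the action map $\omega$ are known. Suppose an unknown order-preserving $\alpha$ puts $\alpha(\mathbb P(Y\mid b))$ within Kolmogorov distance $e$ of $Q_{\omega(b)}$ for every base action $b$. Let $\rho$ be the largest atom of any $Q_a$. Then `TLev` can be run on the base CMAB with regret at most*
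$$C\Big(\sqrt{T\log(2K)}+(e+\rho)T\Big).$$

This bound involves neither the number of base actions nor the reward discrepancy. The term $\rho$ accounts for base outcomes that the abstraction merges.

## 6 Limits of Transfer

For the order-preserving class, let $R^*(T,K,r,e)$ be the minimax regret: the supremum over base models, of the infimum over algorithms, of the supremum over abstracted CMABs with IC error at most $e$.

**Theorem 6.1 (Minimax regret).** *For all $T\ge1$, $K\ge2$, $r\ge7$ and $e\in[0,1]$, up to universal constant factors,*
$$R^*(T,K,r,e)\asymp\min\Big\{T,\ \sqrt{KT},\ \sqrt{T\log\min\{K,r\}}+eT\Big\}.$$

It remains to ask whether some other kind of knowledge about the reward map could serve as well as an order. Let $\mathcal Y$ now be any set, possibly infinite, and let $\mathcal S$ be a family of at least two subsets of $\mathcal Y$. We assume that a best outcome $\top$ lies in every member of $\mathcal S$, and that a worst outcome $\bot$ lies in none.

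A reward map is *admissible* if $\{\alpha>z\}\in\mathcal S\cup\{\emptyset,\mathcal Y\}$ for all $z$. The *width* of $\mathcal S$ is the supremum of the sizes of its antichains under inclusion. Let $R^*_{\mathcal S}(T,K)$ be the minimax regret when the $K$ known distributions $P_a$ are finitely supported and some admissible map is exact.

**Theorem 6.2 (Trichotomy).** *For all $K\ge2$ and $T\ge K^3$, up to factors depending only on $\mathcal S$,*
$$R^*_{\mathcal S}(T,K)\asymp\begin{cases}\sqrt T&\text{if $\mathcal S$ is finite,}\\ \sqrt{T\log K}&\text{if $\mathcal S$ is infinite and has finite width,}\\ \sqrt{KT}&\text{if $\mathcal S$ has infinite width.}\end{cases}$$

By Dilworth's theorem, finite width means that $\mathcal S$ is a union of finitely many chains. So transfer improves the worst-case rate exactly when every level set is known to be a threshold set for one of finitely many orderings of the outcomes.

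**Example 6.3.** Nondecreasing functions of one real variable fall in the second case. So do nondecreasing functions of an unknown one of finitely many variables. Coordinatewise nondecreasing functions on $[0,1]^2$ fall in the third case, because the sets $[s,1]\times[1-s,1]$ form an antichain. Knowing only that the reward increases in two base variables therefore gives no worst-case improvement.

## 7 Related Work

Zennaro et al. (2024) introduced CAMABs and analyzed transfer through a known abstraction. The AT-UCB algorithm of Dyer et al. (2025) discards actions whose abstract gap exceeds twice the sum of the IC error and the reward discrepancy. Bandits with biased source data (Cheung and Lyu, 2024; Prevost et al., 2026) similarly rely on known bounds on the shift of each mean. These methods pay for every action that the source cannot rule out, which in Example 3.2 is every action.

Neopane et al. (2021) assume a known transfer function and leave learning it open. Fiegel et al. (2020) and Carlsson et al. (2026) allow unknown distortions that respect an order on the *expected* rewards. Our maps act on outcomes and can reorder the expected rewards. Zennaro et al. (2023) and Felekis et al. (2024) learn abstractions from given models or data, outside the bandit setting.

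The closest regret guarantees concern causal bandits with known mediator distributions (Lu et al., 2020). The reduction to linear bandits of Liu et al. (2024) applies to an exact abstraction with an unknown reward map, and gives regret $\tilde O(\sqrt{dT})$. For order-preserving maps, Thm. 5.5 replaces $d$ by $\log d$. Prop. 5.1 shows that no argument based on expected rewards alone can do so.

A single level with $W=1$ resembles a global bandit (Atan et al., 2018), where every mean is a monotone function of one parameter. Here there is a parameter for each level, and Example 3.2 shows that two levels already destroy monotonicity of the means. The general bounds of Foster et al. (2021) allow structured observations, but when applied directly they pay for the metric entropy of the whole class of maps. Lem. 5.3 is related to their use of the disagreement coefficient.

Several of our ingredients are known:

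- Multiplicative updates for noisy binary search go back to Burnashev and Zigangirov (1974); see also Karp and Kleinberg (2007).
- Querying where hypotheses disagree is the idea of query by committee (Seung et al., 1992).
- A bonus inside exponential weights appears in Zhang (2022), where it favors models with a high optimal value.
- Our use of phased elimination under misspecification follows Lattimore et al. (2020).
- Lem. B.1 is the lower bound of Auer et al. (2002), and the three patterns in Lem. B.3 are the unavoidable traces of Balogh and Bollobás (2005). We include proofs of the forms we need.

To our knowledge, the bonus for exposed profiles and its combination with a median over time are new.

## 8 Conclusion

We have studied CAMABs in which the abstraction is learned together with the policy. (i) Expected rewards alone give no worst-case benefit (Prop. 5.1). (ii) Level sets allow an order-preserving abstraction to be learned from logarithmically many interventions, and lead to the minimax regret (Thms. 5.4, 5.5 and 6.1). (iii) Finite width is necessary and sufficient for knowledge about level sets to improve on the classical rate (Thm. 6.2).

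Two questions remain open. When $W$ grows, our upper bound matches the lower bound $\Omega(\sqrt{WT})$ of App. B.6 only up to a logarithmic factor. Also, our treatment of inexact abstractions covers the Kolmogorov and Jensen–Shannon errors, but not the Wasserstein IC error of Zennaro et al. (2024), which does not control $e$ in general.

## Appendix A: Standard Results

**(S1)** A partial order of finite width $W$ is a union of $W$ chains (Dilworth, 1950).

**(S2)** The empirical distribution of $n$ independent real samples is at Kolmogorov distance more than $s$ from their common law with probability at most $2\exp(-2ns^2)$ (Massart, 1990).

**(S3)** A finite set of vectors of rank at most $d$ contains at most $d$ vectors that generate all the others with coefficients in $[-2,2]$. They can be found in polynomial time (Awerbuch and Kleinberg, 2008). Applied to the vectors $(f(a))_{f\in\mathcal F}$, $a\in\mathcal A$, this gives the set $B$ in `LEst`.

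**(S4)** If $X\in[0,1]$, then $\mathbb E\exp(s(X-\mathbb EX))\le\exp(s^2/8)$ for all real $s$ (Hoeffding's lemma).

**(S5)** The MOSS algorithm has regret at most $C\sqrt{KT}$ for rewards in $[0,1]$ (Audibert and Bubeck, 2009).

**(S6)** For all $k$ and $c$, every $c$-coloring of the triples of a sufficiently large finite set has $k$ elements whose triples all share one color (Ramsey, 1930).

Any finitely supported distributions $P_a$ and $Q_a$ are realized by SCMs $X\to Y$ and $X'\to Y'$ with actions $\mathrm{do}(X=a)$ and $\mathrm{do}(X'=a)$. In the lower bounds we therefore specify only the distributions.

## Appendix B: Proofs

### B.1 Proof of Proposition 5.1

**Lemma B.1.** *Let $K\ge2$ and $0<\Delta\le\frac14\min\{1,\sqrt{K/T}\}$. In environment $x\in[K]$, let action $a$ have Bernoulli rewards with mean $\frac12+\Delta\mathbf 1\{a=x\}$. Every algorithm has regret at least $\Delta T/5$ in one of these environments.*

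*Proof.* Let $N_x$ count the uses of action $x$, and let $\mathbb P_0$ be the law of the history when all means are $\frac12$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0N_x\le\tfrac52\Delta^2\,\mathbb E_0N_x.$$
Pinsker's and Jensen's inequalities give
$$\frac1K\sum_x\frac{\mathbb E_xN_x}{T}\le\frac1K+\sqrt{\frac{5\Delta^2T}{4K}}\le\frac12+\sqrt{\frac5{64}}<\frac45.$$
The regret in environment $x$ is $\Delta(T-\mathbb E_xN_x)$. ∎

For the proposition, take the base model of Example 3.2 with $\lambda=\frac12\sqrt{K/T}$. Let the abstract rewards be Bernoulli with the means predicted by $\alpha_x$. Lem. B.1 with $\Delta=\lambda/2$ gives regret at least $\sqrt{KT}/20$. ∎

### B.2 Proof of Lemma 5.3

Consider the profiles $f$ with $w\{f'\ge f\}<1/(32W)$. Each lies above a minimal profile with this property. The minimal ones form an antichain, so there are at most $W$ of them. The total weight is therefore at most $1/32$. The same argument applies to the second condition, which proves the first claim.

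Now let $f$ be unexposed, and let $\bar f(a)$ be the mean under $w$. If $f(a)\ge\bar f(a)$, then every $f'\ge f$ satisfies $f'(a)-\bar f(a)\ge f(a)-\bar f(a)$. These profiles have weight at least $1/(32W)$, so the variance is at least $(f(a)-\bar f(a))^2/(32W)$. If $f(a)<\bar f(a)$, use the profiles $f'\le f$. ∎

### B.3 Proof of Theorem 5.4

Localization takes actions only when $d<1/\varepsilon$, and then it takes at most $d+\log(4d/\delta)/(2d\varepsilon^2)$ of them. Adding $n$ gives the stated count.

*(i) The sets $\mathcal C_z$.* By (S2) and a union bound, with probability at least $1-\delta/2$ localization is either skipped or gives $|\tilde g_z(b)-g_z(b)|\le d\varepsilon$ for all $z$ and $b\in B$. We condition on such an outcome.

By (1), for each $z$ some $f\in\mathcal F$ is within $\varepsilon$ of $g_z$. This profile belongs to $\mathcal F_z$. Two profiles with the same label differ by at most $\varepsilon/(2d)$ on $B$, hence by at most $\varepsilon$ everywhere. So $\mathcal C_z$ contains a profile $f_z^\circ$ with
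$$\|f^\circ_z-g_z\|_\infty\le2\varepsilon. \tag{2}$$
We take the first such profile in a fixed enumeration, which makes the choice measurable in $z$.

For each $b\in B$, the values $f(b)$ with $f\in\mathcal F_z$ lie in an interval of length at most $4d\varepsilon$. This is also true when $d\varepsilon\ge1$. Consequently,
$$\|f-f'\|_\infty\le8d^2\varepsilon\qquad\text{for all }f,f'\in\mathcal C_z. \tag{3}$$

Along a chain in $\mathcal F_z$, each coordinate of the label is nondecreasing and rises by at most $8d^2$. A chain thus carries at most $8d^3+1$ labels. By (S1),
$$|\mathcal C_z|\le M:=9Wd^3.$$

*(ii) One level.* Fix $z$ and omit it from the subscripts. Write $X_t=\mathbf 1\{y_t>z\}$ and $D_f=f(a_t)-f^\circ(a_t)$. The update rule gives
$$\frac{w_t(f^\circ)}{w_{t+1}(f^\circ)}=\exp(-\gamma I_t(f^\circ))\sum_fw_t(f)\exp\Big(-D_f^2-2D_f\big(f^\circ(a_t)-X_t\big)+\gamma I_t(f)\Big).$$

Let $\mathbb E_t$ denote expectation given the entire history before $y_t$. This history determines $a_t$, $w_t$ and $I_t$, and $\mathbb E_tX_t=g_z(a_t)$. By (2) and (S4),
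$$\mathbb E_t\exp\Big(-D_f^2-2D_f\big(f^\circ(a_t)-X_t\big)\Big)\le\exp\Big(-\frac{D_f^2}2+4\varepsilon|D_f|\Big)\le\exp\Big(-\frac{D_f^2}4+\frac\gamma{16}\Big).$$
The last step uses $4\varepsilon|D_f|\le D_f^2/4+16\varepsilon^2$ and $16\varepsilon^2=\gamma/16$.

Since $|D_f|\le1$ and $\gamma\le1$,
$$\exp\big(-D_f^2/4+\gamma I_t(f)\big)\le\exp(-D_f^2/4)+2\gamma I_t(f)\le1-D_f^2/5+2\gamma I_t(f).$$
We average this over $w_t$. We have $\sum_fw_t(f)D_f^2\ge v_t(a_t)$, and Lem. 5.3 gives $\sum_fw_t(f)I_t(f)\le1/16$. Therefore
$$\mathbb E_t\frac{w_t(f^\circ)}{w_{t+1}(f^\circ)}\le\exp\Big(-\gamma I_t(f^\circ)-\frac{v_t(a_t)}5+\frac{3\gamma}{16}\Big).$$

It follows that
$$\frac1{w_{t+1}(f^\circ)}\exp\sum_{s\le t}\Big(\gamma I_s(f^\circ)+\frac{v_s(a_s)}5-\frac{3\gamma}{16}\Big)$$
is a supermartingale with initial value at most $M$. Define
$$N_z=\sum_{t\le n}I_{t,z}(f_z^\circ),\qquad V_z=\sum_{t\le n}v_{t,z}(a_t).$$
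As $w_{n+1}(f^\circ)\le1$, we obtain
$$\mathbb E\exp(\gamma N_z+V_z/5)\le M\exp(3n\gamma/16). \tag{4}$$

*(iii) All levels.* Let $\beta=M\exp(-n\gamma/16)$, and call $z$ *bad* if $N_z>n/4$. By (4) and Markov's inequality, each level is bad with probability at most $\beta$. By Fubini's theorem and Markov's inequality, with probability at least $1-8d^2\beta$,
$$\text{the bad levels have Lebesgue measure at most }1/(8d^2). \tag{5}$$

Jensen's inequality and (4) give $\mathbb E\exp\big(\frac15\int_0^1V_z\,dz\big)\le M\exp(3n\gamma/16)$. Hence, with probability at least $1-\beta$,
$$\int_0^1V_z\,dz\le\frac{5n\gamma}4. \tag{6}$$

By the choice of $n$, the probability that (5) or (6) fails is at most
$$9d^2\beta=81Wd^5\exp(-16n\varepsilon^2)\le\delta/2.$$
Assume from now on that both hold.

*(iv) The median.* Fix any action $a$ and a level $z$ that is not bad. Since $\hat g_z(a)$ is a median, at least $n/2$ rounds satisfy
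$$|\bar f_{t,z}(a)-f_z^\circ(a)|\ge|\hat g_z(a)-f^\circ_z(a)|.$$
In at least $n/4$ of these rounds, $f_z^\circ$ is not exposed. Lem. 5.3 then yields
$$\big(\hat g_z(a)-f_z^\circ(a)\big)^2\le\frac{128W}n\sum_{t\le n}v_{t,z}(a).$$

The choice of $a_t$ ensures that $\int_0^1 v_{t,z}(a)\,dz\le\int_0^1 v_{t,z}(a_t)\,dz$ for every $t$. Integrating and using (6),
$$\int_{z\text{ not bad}}\big(\hat g_z(a)-f^\circ_z(a)\big)^2dz\le\frac{128W}n\int_0^1V_z\,dz\le160W\gamma\le(203\sqrt W\varepsilon)^2.$$
By Cauchy–Schwarz, these levels contribute at most $203\sqrt W\varepsilon$ to $\int_0^1|\hat g_z(a)-f_z^\circ(a)|\,dz$.

At every level, $\hat g_z(a)$ lies in the convex hull of $\{f(a):f\in\mathcal C_z\}$. By (3) and (5), the bad levels contribute at most $\varepsilon$. Replacing $f_z^\circ$ by $g_z$ adds at most $2\varepsilon$, by (2). The total is at most $206\sqrt W\varepsilon$. The events (5) and (6) do not depend on $a$, so the bound holds for all actions together. ∎

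### B.4 Proof of Theorem 5.5

Restricting profiles to a subset of actions preserves (1) and increases neither the width nor the dimension. For the analysis, let the phases continue beyond round $T$. Put $L=\log(2Wd)$. By Thm. 5.4, the length of phase $j$ is at most
$$n_j:=CW\tau_j^{-2}\big(L+\log(1/\delta_j)\big).$$

Say that phase $j$ *succeeds* if $|\hat\mu_a-\mu_a|\le\tau_j$ on $\mathcal A_j$. When $e\le\varepsilon_j$, it fails with conditional probability at most $\delta_j$.

If all phases before $j$ succeed, then by induction $\mathcal A_j$ contains an optimal action, and all its members have gap at most $8\tau_j$. The sets $\mathcal A_j$ are nested, so this bound on the gap holds in all later rounds as well, even if later phases fail.

Let $J\ge0$ be such that $e\le\varepsilon_j$ for $1\le j\le J$. Splitting according to the first failed phase gives
$$R(T)\le8\sum_{j=1}^J\tau_jn_j+8T\sum_{j=1}^J\tau_j\delta_j+8\tau_{J+1}T. \tag{7}$$

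*First bound.* Let $\bar\tau=\max\{\tau_*,206\sqrt We\}$. If $\bar\tau>1$, the claim follows from $R(T)\le T$. Otherwise let $J$ be the largest integer with $2^{-J}\ge\bar\tau$, so that $\tau_{J+1}<\bar\tau$.

For $j\le J$, put $u_j=\tau_j/\tau_*\ge2^{J-j}$. We have $\log(1/\delta_j)\le\log2+2\log u_j$ and $WL/\tau_*=\tau_*T$. Thus
$$\sum_{j=1}^J\tau_jn_j\le C\tau_*T\sum_{j=1}^J\frac{1+\log u_j}{u_j}\le C\tau_*T,\qquad\sum_{j=1}^J\tau_j\delta_j\le\tau_*\sum_{j=1}^J\frac1{u_j}\le2\tau_*.$$
So (7) is at most $C\bar\tau T$, as claimed.

*Second bound.* Let $J$ be the largest integer with $8\tau_J\ge\Delta$. The assumption on $\Delta$ gives $e\le\varepsilon_J$. If the first $J$ phases succeed, only optimal actions remain, so the last term of (7) can be dropped. The claim follows from the three estimates
$$\log(1/\delta_j)\le\log(2T),\qquad T\tau_j\delta_j\le WL/\tau_j,\qquad\sum_{j=1}^J1/\tau_j\le16/\Delta.\qquad∎$$

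### B.5 Proofs of Corollaries 5.6 and 5.7

*Corollary 5.6.* The outcomes of each base action can be generated in advance as an independent sequence (Lattimore and Szepesvári, 2020, Sec. 4.6). Its first $n_0$ outcomes are therefore independent draws from $P_a$ under any policy.

Let $\xi$ be the largest Kolmogorov error of the $K$ empirical distributions. By (S2), $\mathbb P(\xi>s)\le2K\exp(-2n_0s^2)$, which gives $\mathbb E\xi^2\le(1+\log(2K))/(2n_0)$. The empirical profiles form a chain and satisfy (1) with error $e+\xi$. Apply Thm. 5.5 conditionally on the base data and take expectations. ∎

*Corollary 5.7.* As profiles, use the zero function and the functions $b\mapsto Q_{\omega(b)}([v,1])$ for $v\in[0,1]$. They form a finite chain and span a space of dimension at most $K$.

Fix $z$. If no base reward exceeds $z$, the zero profile is exact. Otherwise let $y$ be the least base reward above $z$, and let $v=\alpha(y)$. Then
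$$\{\alpha(Y)>v\}\subseteq\{Y>z\}\subseteq\{\alpha(Y)\ge v\}.$$
Hence $|\mathbb P(Y>z\mid b)-Q_{\omega(b)}([v,1])|\le e+\rho$ for every $b$. This is (1) with error $e+\rho$, so Thm. 5.5 applies. ∎

### B.6 Proof of Theorem 6.1

**Lemma B.2.** *Consider $N\ge2$ environments in which every reward distribution has $\chi^2$-divergence at most $8\lambda^2$ from one fixed distribution $U$.*

*(a) After $n$ rounds, any guess of the environment is correct with average probability at most $\exp(4\lambda^2n)/\sqrt N$.*

*(b) Suppose the environments have pairwise disjoint sets of optimal actions, all positive gaps are at least $\lambda/2$, and $\lambda=\frac14\min\{1,\sqrt{(\log N)/T}\}$. Then every algorithm has regret at least $\frac1{60}\min\{T,\sqrt{T\log N}\}$ in one of them.*

*Proof.* Let $\mathbb P_0$ be the law of the history when all rewards are drawn from $U$. Let $\Lambda_x$ be the likelihood ratio of environment $x$. Conditioning round by round gives $\mathbb E_0\Lambda_x^2\le(1+8\lambda^2)^n$. By Cauchy–Schwarz, any guess $\hat x$ satisfies
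$$\mathbb P_x(\hat x=x)\le\exp(4\lambda^2n)\sqrt{\mathbb P_0(\hat x=x)}.$$
Averaging over $x$ and applying Jensen's inequality proves (a).

For (b), pick a uniformly random round and guess the environment, if any, in which the action of that round is optimal. By (a), the average success probability is at most $N^{-1/4}<0.85$. The average regret is thus at least $0.15\,\lambda T/2$. ∎

*Upper bound.* Use `TLev` or MOSS, whichever has the smaller guarantee. The bound follows from Thm. 5.5 with $W=1$ and $d\le\min\{K,r\}$, from (S5), and from $R(T)\le T$.

*Lower bound.* Let $N=\min\{K,\lfloor(r-3)/2\rfloor\}$. Then $N\ge2$ and $\min\{K,r\}\le2N+4\le N^3$. Use Example 3.2 with $N$ actions. Pad it with copies of action 1, and with outcomes of probability zero placed at the top of the order.

Under the exact abstraction $\alpha_x$, the rewards $0,\frac12,1$ have probabilities $\frac13+\lambda(c_i-\frac23)$, where $c$ is $(0,2,0)$, $(0,1,1)$ or $(1,0,1)$. The $\chi^2$-divergence from the uniform distribution is $3\lambda^2\sum_i(c_i-\frac23)^2\le8\lambda^2$. Lem. B.2(b) gives
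$$R^*\ge\tfrac1{60}\min\Big\{T,\sqrt{\tfrac13T\log\min\{K,r\}}\Big\}. \tag{8}$$

For $e>0$, let every $P_a$ be uniform on the smallest and largest outcomes. Consider the environments of Lem. B.1 with $\Delta=\min\{e,\frac14,\frac14\sqrt{K/T}\}$. The indicator of the largest outcome is an order-preserving map with IC error $\Delta\le e$. Hence
$$R^*\ge\tfrac1{20}\min\{eT,T,\sqrt{KT}\}. \tag{9}$$
The average of (8) and (9) is at least a constant times the claimed rate. ∎

*Optimality of the sample complexity.* Take Example 3.2 with $\lambda=5\tau$ and $\tau\le1/10$. Estimating all expected rewards to within $\tau$ identifies $x$. By Lem. B.2(a), doing so with probability $0.9$ requires at least $\log(0.81K)/(200\tau^2)$ interventions.

*Dependence on the width.* The environments of Lem. B.1 with $K=W$ actions arise from one base model under $W$ cyclic shifts of the action map. This class has width $W$, and its minimax regret is at least $\sqrt{WT}/20$ for $T\ge W\ge2$.

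### B.7 Proof of Theorem 6.2

**Lemma B.3.** *Suppose $\mathcal S$ has infinite width, and let $K\ge2$. Then there are $S_1,\dots,S_K\in\mathcal S$, finitely supported distributions $\nu_1,\dots,\nu_K$, and $\kappa\in[1/K,1]$ such that*
$$\nu_a(S_x)=1-\kappa\mathbf 1\{a\ne x\}\qquad\text{for all }a,x\in[K].$$

*Proof.* Enumerate a large finite antichain. For $i<j$, choose $u_{ij}\in S_i\setminus S_j$ and $v_{ij}\in S_j\setminus S_i$. Color each triple of indices by six bits. These record, for each of its three pairs, whether the two points of that pair lie in the set with the remaining index.

By (S6), we may keep $K+2$ indices whose triples all share one color, and relabel them $0,\dots,K+1$ in order. There are then bits $c_1,c_2,c_3$ such that $\mathbf 1\{u_{ij}\in S_x\}$ equals $c_1$ for $x<i$, $c_2$ for $i<x<j$, and $c_3$ for $x>j$.

Call $\{x\in[K]:y\in S_x\}$ the *pattern* of a point $y$. For every $a\in[K]$:

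- if $c_2=0$ and $c_1=0$, then $u_{a,K+1}$ has pattern $\{a\}$;
- if $c_2=0$ and $c_1=1$, then $u_{a,K+1}$ has pattern $\{x\le a\}$;
- if $c_2=1$ and $c_3=0$, then $u_{0,a+1}$ has pattern $\{x\le a\}$;
- if $c_2=1$ and $c_3=1$, then $u_{0,a}$ has pattern $\{x\ne a\}$.

Reversing the order of the indices exchanges the roles of $u$ and $v$. The points $v_{ij}$ therefore supply all patterns $\{a\}$, or all patterns $\{x\ne a\}$, or all patterns $\{x\ge a\}$. One of the following cases applies.

1. All patterns $\{a\}$ occur. Let $\nu_a$ be a point mass with pattern $\{a\}$. Then $\kappa=1$.
2. All patterns $\{x\ne a\}$ occur. Let $\nu_a$ be uniform on $K-1$ points with patterns $\{x\ne b\}$, $b\ne a$. Then $\kappa=1/(K-1)$.
3. All patterns $\{x\le a\}$ and $\{x\ge a\}$ occur. Let $\nu_a$ put mass $\frac12$ on one point of each of these two patterns. Then $\kappa=1/2$. ∎

*Upper bounds.* The profiles are the functions $a\mapsto P_a(S)$ with $S\in\mathcal S\cup\{\emptyset,\mathcal Y\}$. There are finitely many of them, since the $P_a$ are finitely supported. Their width is at most that of $\mathcal S$, and $d\le\min\{K,|\mathcal S|+1\}$. Thm. 5.5 gives the first two upper bounds, and (S5) gives the third.

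*Lower bound for finite $\mathcal S$.* Choose $S,S'\in\mathcal S$ and $y\in S\setminus S'$. Let $P_1=\frac12(\delta_\top+\delta_\bot)$, and let $P_a=(1-\lambda)P_1+\lambda\delta_y$ for $a\ge2$. Under the admissible maps $\mathbf 1_S$ and $\mathbf 1_{S'}$, action 1 has mean $\frac12$. The other actions have mean $\frac12+\frac\lambda2$ and $\frac12-\frac\lambda2$, respectively. Each reward distribution has $\chi^2$-divergence at most $\lambda^2$ from a fair coin. Lem. B.2(b) with $N=2$ gives regret $\Omega(\sqrt T)$.

*Lower bound for infinite $\mathcal S$ of finite width.* By (S1), $\mathcal S$ contains a chain $S_{-K}\supsetneq\dots\supsetneq S_{K+1}$. Choose $y_j\in S_j\setminus S_{j+1}$ for $-K\le j\le K$, and put $y_{-K-1}=\bot$ and $y_{K+1}=\top$. Then $y_j\in S_i$ if and only if $j\ge i$.

On these points, the admissible maps $\frac12(\mathbf 1_{S_{-x}}+\mathbf 1_{S_x})$ reproduce Example 3.2. As in App. B.6, Lem. B.2(b) with $N=K$ gives regret at least $\sqrt{T\log K}/60$.

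*Lower bound for infinite width.* Take the sets and distributions of Lem. B.3. Let $\Delta=\frac14\sqrt{K/T}$ and $\lambda=\Delta/\kappa$. Since $T\ge K^3$ and $\kappa\ge1/K$, we have $\lambda\le1/4$. So
$$P_a=\lambda\nu_a+\big(\tfrac12-\lambda(1-\kappa)\big)\delta_\top+\big(\tfrac12-\lambda\kappa\big)\delta_\bot$$
is a probability distribution. Under the admissible map $\mathbf 1_{S_x}$, action $a$ has Bernoulli rewards with mean
$$P_a(S_x)=\tfrac12+\Delta\mathbf 1\{a=x\}.$$
Lem. B.1 gives regret at least $\sqrt{KT}/20$. ∎
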